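\documentclass[a4paper,11pt,oneside]{amsart}

\usepackage[textheight=24cm,textwidth=16cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\PLR}{\mathrm{PLR}}
\newcommand{\pval}{p_{\mathrm{val}}}
\newcommand{\Hzero}{\mathrm{H}_0}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title[A short proof of the equivalence between the PLR and a p-value]
{A short proof of the equivalence between the Posterior distribution of the Likelihood Ratio and a p-value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Posterior distribution of the Likelihood Ratio (PLR) is a Bayesian tool for testing a point null hypothesis. Dempster observed that it reproduces a p-value for a Gaussian mean. In 2014, Smith and Ferrari proved that it equals a frequentist probability, at every threshold, in a group invariant model with the right Haar prior. Their proof tracks the modulus of the group through a series of changes of measure. A shorter known route relies on Fraser's theorem that the posterior is a fiducial distribution.

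Here we prove the result by a single change of variable, without the modulus, a pivot or a description of the posterior. The proof covers both forms of the theorem and its corollaries. It also shows that the posterior is automatically proper, and that the group need only act transitively on the sample and parameter spaces.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Tests of a point null hypothesis}

A dataset $x_0\in\X$ is observed under a parametric model $\{p(\cdot|\theta),\theta\in\Theta\}$, and the hypothesis $\Hzero:\theta=\theta_0$ is to be tested against an unrestricted alternative. A frequentist chooses a statistic $T$ whose small values speak against $\Hzero$ and reports
\begin{equation}
\pval(T(x_0))=\Pr\big(T(x_0)\le T(x)\mid\theta_0\big). \label{eq_pval}
\end{equation}
We keep the orientation of \citet{sf14a}, in which large values of \eqref{eq_pval} lead to rejection.\footnote{They define the p-value with a strict inequality, while their theorems have a weak one. The two agree unless $T$ has an atom at $T(x_0)$, and in that case Corollary \ref{cor_pval} requires the weak one.} A Bayesian chooses a prior $\Pi$, possibly improper, and works with the posterior
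\begin{equation}
\Pr(\theta\in B\mid x_0)=\frac1{m(x_0)}\int_B p(x_0|\theta)\,\Pi(d\theta),
\qquad m(x_0)=\int_\Theta p(x_0|\theta)\,\Pi(d\theta), \label{eq_post}
\end{equation}
which is called proper when $0<m(x_0)<\infty$. The usual Bayesian tests can disagree sharply with p-values (\citet{lindley57}, \citet{berger87}).

\subsection{The PLR}

\citet{dempster74} suggested reporting the posterior distribution function of the likelihood ratio $p(x_0|\theta_0)/p(x_0|\theta)$:
\begin{equation}
\PLR(x_0,\zeta)=\Pr\big(p(x_0|\theta_0)\le\zeta\,p(x_0|\theta)\mid x_0\big),\qquad\zeta>0. \label{eq_plr}
\end{equation}
A positive factor depending only on $x$ cancels from both \eqref{eq_post} and \eqref{eq_plr}. We may therefore multiply the likelihood by any such factor before computing the PLR.

\subsection{Problem addressed here}

The main theorem of \citet{sf14a}, also the subject of \citet{sf14b}, expresses \eqref{eq_plr} as a probability under $\Hzero$ when the model is invariant under a group. Our aim is to simplify its proof.

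Subsection \ref{sec_prev} reviews the existing arguments, and Subsection \ref{sec_new} states the results and explains the simplification. Subsection \ref{sec_ex} gives examples, and Subsection \ref{sec_connect} relates the proof to Stein's theorem and to mass transport. Section \ref{sec_conclu} concludes. The proof itself is in Appendix 2. The other appendices fix the conventions and translate the result into the original notation.

\section{The PLR as a frequentist probability}

\subsection{Previous proofs}
\label{sec_prev}

\citet{dempster74} treated a Gaussian mean under a flat prior. \citet{aitkin97} added a nuisance parameter and gave an asymptotic version.

\citet{sf14a} work with densities relative to the measure induced on $\X$ by a right Haar measure. That measure is only relatively invariant, and a preliminary lemma computes its multiplier in terms of the modulus $\Delta$ of the group. They then pass from the right Haar measure to the left one, invert the group variable, return to the right Haar measure, and evaluate $m(x_0)$. Two further identities split the resulting factor $\Delta$ between $x$ and $x_0$. A last step removes $\Delta$ to obtain the statement for Lebesgue densities.

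The shortest other route that we know is the pivotal one. It identifies $\X$ and $\Theta$ with the group and has three stages.
\begin{enumerate}
\item The density relative to a left Haar measure is written $f(\theta^{-1}x)$, so that $U=\theta^{-1}x$ is a pivot.
\item The right Haar posterior is shown to be the law of $x_0U^{-1}$.
\item The event of interest is rewritten in terms of $f(U)$.
\end{enumerate}
\citet[Section 3]{martin23} obtains in this way what is essentially the case $\zeta=1$, in the language of possibility measures and with conditioning on an ancillary statistic. The same reasoning applies to any $\zeta$. His argument is brief because the first two stages are quoted from \citet[Corollary 6.64 and Lemma 6.65]{schervish95}. The work lies in the second stage, which is the theorem of \citet{fraser61}. \citet{taraldsen15} derive that theorem from a general result on conditioning in $\sigma$-finite measure spaces.

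\subsection{The result and a shorter proof}
\label{sec_new}

Let $\G$ be a locally compact Hausdorff group acting on $\X$ and $\Theta$, with left and right Haar measures $H^l$ and $H^r$. Induced measures and invariant families are defined in Appendix 1. As in the original proof, invariance of densities is an identity that holds at every point. The next two statements are Theorems 1 and 2 of \citet{sf14a}, except that finiteness of $m(x_0)$ is now a conclusion.

\begin{theorem}
\label{th_leb}
Let $\{p(\cdot|\theta),\theta\in\Theta\}$ be a $\G$-invariant family of Lebesgue probability densities on $\X$. Suppose that
\begin{enumerate}
\item $\X$ and $\Theta$ are isomorphic to $\G$;
\item the prior $\Pi^r$ is induced by $H^r$;
\item the measure induced on $\X$ by $H^l$ has Lebesgue density $\pi^l$.
\end{enumerate}
Then for all $x_0\in\X$, $\theta_0\in\Theta$ and $\zeta>0$, the posterior is proper and
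\begin{equation}
\PLR(x_0,\zeta)=\Pr\left(\frac{p(x_0|\theta_0)}{\pi^l(x_0)}\le\zeta\,\frac{p(x|\theta_0)}{\pi^l(x)}\ \Big|\ \theta_0\right). \label{eq_leb}
\end{equation}
\end{theorem}

The second form does not involve the Lebesgue measure. Write $\phi_x(g)=gx$.

\begin{theorem}
\label{th_mod}
Let $\{p(\cdot|\theta),\theta\in\Theta\}$ be a $\G$-invariant family of probability densities relative to the measure $\mu^r$ induced on $\X$ by $H^r$. Suppose that (1) and (2) of Theorem \ref{th_leb} hold. Then for all $x_0,c\in\X$, $\theta_0\in\Theta$ and $\zeta>0$, the posterior is proper and
\begin{equation}
\PLR(x_0,\zeta)=\Pr\Big(p(x_0|\theta_0)\,\Delta(\phi_{x_0}^{-1}c)\le\zeta\,p(x|\theta_0)\,\Delta(\phi_x^{-1}c)\ \Big|\ \theta_0\Big). \label{eq_mod}
\end{equation}
\end{theorem}

Both are special cases of Theorem \ref{th_gen} in Appendix 2, whose proof rests on two choices. First, we use the density $q$ relative to the measure induced by $H^l$, for which invariance carries no multiplier:
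\[
q(x_0|g\theta_0)=q(g^{-1}x_0|\theta_0).
\]
When $g$ is distributed according to $H^r$, the point $g\theta_0$ is distributed according to the prior, and $g^{-1}x_0$ according to a multiple of the reference measure of $q$. Second, we replace $q(x_0|\theta_0)/\zeta$ by a free number $t$. Integrating the identity over the set where its two sides are at least $t$ then gives, up to constants, a posterior probability on the left and a sampling probability on the right. The case $t=0$ shows that the constants agree.

The two corollaries of \citet{sf14a} follow, as shown in Appendix 3.

\begin{corollary}
\label{cor_suff}
Let $S$ be a sufficient statistic whose densities $p_S(\cdot|\theta)$ satisfy the hypotheses of Theorem \ref{th_leb} on $S(\X)$, and put $T(x)=p_S(S(x)|\theta_0)/\pi^l(S(x))$. At every $x_0$ whose likelihood is not identically zero, and for every $\zeta>0$,
\[
\PLR(x_0,\zeta)=\Pr\big(T(x_0)\le\zeta\,T(x)\mid\theta_0\big).
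\]
\end{corollary}

\begin{corollary}
\label{cor_pval}
In the setting of Corollary \ref{cor_suff}, $\PLR(x_0,1)=\pval(T(x_0))$.
\end{corollary}

\subsection{Examples}
\label{sec_ex}

Take a Gaussian sample of size $n\ge2$ with unknown $(\mu,\sigma)$, summarized by its mean $\bar x$ and by $s^2=n^{-1}\sum(x_i-\bar x)^2$. The group of increasing affine maps gives the prior $\sigma^{-1}d\mu\,d\sigma$ and the weight $\pi^l(\bar x,s)=s^{-2}$. Hence
\[
T\propto(s/\sigma_0)^n\exp\Big(-\frac{n}{2\sigma_0^2}\big(s^2+(\bar x-\mu_0)^2\big)\Big).
\]
This is the generalized likelihood ratio, up to a constant. The same holds whenever $\sup_\theta q(x|\theta)$ is finite, because invariance makes this supremum independent of $x$ (compare \citet[Proposition 2]{martin23}).

Next take a $d\times d$ Wishart matrix $W$ with $n\ge d$ degrees of freedom and scale matrix $\Sigma$. The group $\mathrm{GL}_d(\R)$ acts by $W\mapsto gWg^{\top}$ and $\Sigma\mapsto g\Sigma g^{\top}$. Orthogonal matrices fix the identity, so hypothesis (1) fails for this group: neither $\phi_x^{-1}$ nor the pivot $\theta^{-1}x$ is defined. The actions are transitive, however, so Theorem \ref{th_gen} applies. The induced prior is Jeffreys' prior $|\Sigma|^{-(d+1)/2}d\Sigma$, and
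\[
q(W|\Sigma)\propto|\Sigma^{-1}W|^{n/2}\exp\big(-\tfrac12\operatorname{tr}\Sigma^{-1}W\big).
\]
Under this prior, the PLR at $\zeta=1$ is the p-value \eqref{eq_pval} of the likelihood ratio test of $\Sigma=\Sigma_0$.

\subsection{Connection to Stein's theorem and to mass transport}
\label{sec_connect}

Stein's theorem says that a domain satisfying $\mathcal R(gx)=g\mathcal R(x)$ has right Haar posterior probability equal to its coverage probability (\citet{stein65}; see also \citet{hora66} and \citet{chang86}). \citet{sf14a} point out that the domain in \eqref{eq_plr} lacks this property, and infer that their result does not follow from Stein's. Freeing the threshold removes the obstacle. Each domain $\mathcal R_t(x)=\{\theta\mid q(x|\theta)\ge t\}$ has the property, and at the observed dataset the PLR domain is $\mathcal R_t(x_0)$ with $t=q(x_0|\theta_0)/\zeta$. Theorem \ref{th_gen} is thus a statement of Stein's type, which we prove directly. Invariant inference for actions that are not free goes back at least to \citet{bondar72}.

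The substitution $g\mapsto g^{-1}$ is classical in this literature, and it is one of the steps of \citet{sf14a}. Used on its own, it is the standard proof of the mass transport principle on a countable group: $\sum_gF(e,g)=\sum_gF(g,e)$ for every diagonally invariant $F\ge0$ (see \citet{blps99}). Our computation is that argument, with mass $q(x|\theta)$ sent from $x$ to each $\theta\in\mathcal R_t(x)$. No unimodularity is needed, since one space carries a left Haar measure and the other a right one.

\section{Concluding discussion}
\label{sec_conclu}

The equivalence says that the real number $q(x|\theta)$ has the same law whether $x$ is fixed and $\theta$ is drawn from the posterior, or $\theta$ is fixed and $x$ is drawn from the model. The ingredients of the proof are classical, and the simplification consists in comparing these two laws directly. This removes the relative invariance lemma and the modulus computations of the original proof. It also removes the identification of the spaces with the group, the pivot and Fraser's theorem from the pivotal proof.

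\appendix

\section*{Appendix 1: Conventions on invariance}

A left (right) Haar measure is a nonzero Radon measure on $\G$ invariant under left (right) translations. We use the textbook fact that any two left Haar measures differ by a factor in $(0,\infty)$ (\citet{nachbin65}). Since the statement of Theorem \ref{th_mod} mentions the modulus, we also recall from the same book that $\Delta:\G\to(0,\infty)$ is a continuous homomorphism and that $\Delta(g)H^r(dg)$ is a left Haar measure.

The maps $g\mapsto gx$ and $g\mapsto g\theta$ are assumed measurable, and densities are finite and measurable in each argument. A space is {\em isomorphic} to $\G$ when these maps are bijections with measurable inverses. The action is then transitive. The weight $\pi^l$, which appears as a denominator in \eqref{eq_leb}, takes its values in $(0,\infty)$.

The measure {\em induced} by a Haar measure $H$ from a base point $a$ is the image of $H$ under $g\mapsto ga$. For a transitive action the base point can be moved at will. Indeed, if $a=ha'$, the same measure is induced from $a'$ by the image $H'$ of $H$ under $g\mapsto gh$. If $H$ is a right Haar measure, then $H'=H$. If $H$ is a left Haar measure, so is $H'$, because left and right translations commute.

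A measure $\lambda$ induced on $\X$ by a left Haar measure is $\G$-invariant. Accordingly, a family of densities $q(\cdot|\theta)$ relative to $\lambda$ is {\em invariant} when
\begin{equation}
q(gx|g\theta)=q(x|\theta)\qquad\text{for all }g,x,\theta. \label{eq_inv}
\end{equation}
Densities relative to an equivalent measure are invariant when they satisfy \eqref{eq_inv} after conversion to $\lambda$. For Lebesgue densities this is the usual change of variables rule, with Jacobian $\pi^l(x)/\pi^l(gx)$. For densities relative to $\mu^r$ it is, as Appendix 3 checks, the rule
\begin{equation}
p(x|\theta)=\Delta(g)^{-1}p(gx|g\theta)\qquad\text{for all }g,x,\theta \label{eq_inv_r}
\end{equation}
used in the proof of \citet{sf14a}. Requiring such identities at every point is also the convention of \citet{eaton89}. Appendix 4 treats arbitrary versions of the densities.

\section*{Appendix 2: The general statement and its proof}

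\begin{theorem}
\label{th_gen}
Let $\G$ act transitively on $\X$ and on $\Theta$. Let $\lambda$ be induced on $\X$ by a left Haar measure, and the prior $\Pi^r$ on $\Theta$ by a right Haar measure. Let $q(\cdot|\theta)$ be probability densities relative to $\lambda$ that satisfy \eqref{eq_inv}. Then for all $x_0\in\X$ and $\theta_0\in\Theta$, the posterior is proper and
\begin{equation}
\Pr\big(q(x_0|\theta)\ge t\mid x_0\big)=\Pr\big(q(x|\theta_0)\ge t\mid\theta_0\big)\qquad\text{for all }t\ge0. \label{eq_law}
\end{equation}
In particular, for all $\zeta>0$,
\begin{equation}
\PLR(x_0,\zeta)=\Pr\big(q(x_0|\theta_0)\le\zeta\,q(x|\theta_0)\mid\theta_0\big). \label{eq_gen}
\end{equation}
\end{theorem}

\begin{proof}
Let $H^l$ and $H^r$ induce $\lambda$ and $\Pi^r$ from the base points $x_0$ and $\theta_0$. The image of $H^r$ under $g\mapsto g^{-1}$ is a left Haar measure, so it equals $\kappa H^l$ with $0<\kappa<\infty$. Put $F_t(u)=u\,\mathbf 1_{\{u\ge t\}}$. Since $q(x_0|g\theta_0)=q(g^{-1}x_0|\theta_0)$,
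\[
\int_\Theta F_t\big(q(x_0|\theta)\big)\,\Pi^r(d\theta)
=\int_\G F_t\big(q(g^{-1}x_0|\theta_0)\big)\,H^r(dg)
=\kappa\int_\X F_t\big(q(x|\theta_0)\big)\,\lambda(dx).
\]
At $t=0$ this reads $\int q(x_0|\theta)\,\Pi^r(d\theta)=\kappa$, so the posterior is proper with normalizing constant $\kappa$. Dividing the display by $\kappa$ gives \eqref{eq_law}. Taking $t=q(x_0|\theta_0)/\zeta$ gives \eqref{eq_gen}.
\end{proof}

\section*{Appendix 3: Proofs of Theorems \ref{th_leb}, \ref{th_mod} and Corollaries \ref{cor_suff}, \ref{cor_pval}}

In each case the likelihood is multiplied by a positive function of $x$, which changes neither the posterior nor the PLR.

\begin{proof}[Proof of Theorem \ref{th_leb}]
Here $\lambda(dx)=\pi^l(x)\,dx$, so $q=p/\pi^l$ and \eqref{eq_gen} is \eqref{eq_leb}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_mod}]
Put $w(x)=\Delta(\phi_x^{-1}c)$, so that $w(gc)=\Delta(g)^{-1}$. From the base point $c$, the measure $H^r$ induces $\mu^r$, and the left Haar measure $\Delta H^r$ therefore induces $\lambda=w^{-1}\mu^r$. Hence $q=pw$. Since $w(gx)=\Delta(g)^{-1}w(x)$, the rules \eqref{eq_inv} and \eqref{eq_inv_r} coincide, and \eqref{eq_gen} is \eqref{eq_mod}.
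\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor_suff} and \ref{cor_pval}]
Sufficiency gives the factorization $p(x|\theta)=h(x)\,p_S(S(x)|\theta)$, and $h(x_0)>0$ because the likelihood at $x_0$ is not identically zero. The PLR is thus that of the observation $S(x_0)$ in the model $p_S$, to which Theorem \ref{th_leb} applies. Corollary \ref{cor_pval} is the case $\zeta=1$.
\end{proof}

\section*{Appendix 4: Versions of the densities}

This appendix is not used above. It shows that nothing is lost by requiring \eqref{eq_inv} at every point.

\begin{remark}
Let $\X$ and $\Theta$ be isomorphic to $\G$. In Theorem \ref{th_gen}, replace \eqref{eq_inv} by the assumption that $gx$ has density $q(\cdot|g\theta)$ whenever $x$ has density $q(\cdot|\theta)$.
\begin{enumerate}
\item The densities have versions that satisfy \eqref{eq_inv}.
\item If $\G$ is second countable and $q$ is jointly measurable, the conclusions hold for $q$ itself at $\lambda$-almost every $x_0$, simultaneously for all $\theta_0$, $t$ and $\zeta$.
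\item For arbitrary versions, the exceptional null set cannot be removed.
\end{enumerate}
\end{remark}

\begin{proof}
(1) Fix $b\in\Theta$ and put $\tilde q(x|gb)=q(g^{-1}x|b)$. This family satisfies \eqref{eq_inv}. As $\lambda$ is invariant, $\tilde q(\cdot|gb)$ is a density of $gx$ when $x$ has density $q(\cdot|b)$, so it is a version of $q(\cdot|gb)$.

(2) By Tonelli's theorem, for $\lambda$-almost every $x_0$ we have $q(x_0|\cdot)=\tilde q(x_0|\cdot)$ outside a $\Pi^r$-null set. At such an $x_0$, replacing $\tilde q$ by $q$ changes neither the posterior nor either side of \eqref{eq_law}. Then take $t=q(x_0|\theta_0)/\zeta$.

(3) In the model $N(\theta,1)$ with $\theta_0=0$, double the density at the single point $x_0=1$ for every $\theta$. The value $\PLR(x_0,1)>0$ is unchanged. The right side of \eqref{eq_gen} at $\zeta=1$ becomes $0$, because $2e^{-1/2}>1$.
\end{proof}

\end{document}
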